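\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\Pr}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\X}{{\mathcal X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\def\transp{^{\text{\sf T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Phase transitions in the accuracy of a computable bound on the homogeneous Hoffman constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times n}$ be a standard Gaussian matrix and $P:=\{x:Ax\le 0\}$. We determine by how much Pe\~na's computable upper bound exceeds the {\em homogeneous Hoffman constant}
\[
H_0(A):=\sup_{u\in\R^n\setminus P}\frac{\dist(u,P)}{\|(Au)^+\|_\infty}.
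\]
Suppose $m/n\to\alpha$. With probability tending to one, the bound equals $H_0(A)$ if $\alpha$ is below an explicit threshold $\alpha_0\approx 1.23$. Its relative error is of order $(\alpha-\alpha_0)^3(2-\alpha)^{-1/3}$ if $\alpha_0<\alpha<2$, and of order $\sqrt n$ if $\alpha>2$. When $m=2n$ and $P\ne\{0\}$, the bound is of order $n^{1/2}$ whereas $H_0(A)$ is of order $n^{1/3}$.
\end{abstract}

\section{Introduction}

A Hoffman constant turns the residual of a system of linear inequalities into a bound on the distance to its solution set~\cite{Hoff52}. These constants govern the linear convergence of many algorithms, and they are difficult to evaluate~\cite{PenaVZ21}. For homogeneous systems, Pe\~na~\cite{Pena23} gave an upper bound that takes only a few convex programs to compute, and Lu and Yang~\cite{LuY23} used it to analyze the primal-dual hybrid gradient method. The bound comes with no estimate of its error.

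\medskip

We first recall the objects involved. Let $A\in\R^{m\times n}\setminus\{0\}$ and $P:=\{x:Ax\le0\}$. As in the procedure of~\cite{Pena23}, distances are Euclidean and residuals are measured in the $\ell_\infty$ norm, so that
\[
H_0(A)=\sup\{\dist(u,P):Au\le\1\}.
\]
Let $U(A)\ge H_0(A)$ denote the output of~\cite[Algorithm 1]{Pena23} when its subproblems are solved exactly. If $A$ is {\em strictly feasible}, meaning that $Ax<0$ has a solution, then
\begin{equation}\label{eq.U1}
U(A)=\min\{\|x\|:Ax\ge\1\}.
\end{equation}
If $P=\{0\}$ then
\begin{equation}\label{eq.U2}
U(A)=\frac{2}{\sigma_{\min}(\bar YA)},\qquad \bar Y=\text{Diag}(\bar y),
\end{equation}
where $\bar y$ maximizes $\sum_i\log y_i$ subject to $A\transp y=0$ and $\1\transp y=1$.

In the worst case $U(A)/H_0(A)$ is unbounded. For instance, the matrix with rows $(1,t),(-1,t),(0,1)$ and $0<t<1$ has $U(A)=1/t$ and $H_0(A)\le\sqrt2$. This paper asks how accurate the bound is for a {\em typical} system. We take $A$ with independent standard normal entries. Almost surely one of the two cases above applies, and by Wendel's theorem~\cite{Wend62} the switch between them occurs at $m/n=2$. For $m/n\to\alpha$, Theorems~\ref{thm.main} and~\ref{thm.critical} give the following answer:
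\[
\frac{U(A)}{H_0(A)}-1\quad
\begin{cases}
=0 & \text{if } \alpha<\alpha_0\approx1.23,\\
\asymp (\alpha-\alpha_0)^3\,(2-\alpha)^{-1/3} & \text{if } \alpha_0<\alpha<2,\\
\asymp n^{1/6} & \text{if } m=2n \text{ and } P\neq\{0\},\\
\asymp n^{1/2} & \text{if } \alpha>2.
\end{cases}
\]
Thus there is a second phase transition, well inside the strictly feasible regime. Below it a single quadratic program computes $H_0(A)$ exactly, and above it the error sets in cubically. In the second line the implied constants are absolute. We do not determine their best values.

\medskip

The closest earlier work concerns the margin of a random system. In the strictly feasible case, $1/U(A)$ is the maximal margin of the spherical perceptron. Its limit was predicted by Gardner~\cite{Gard88} and established in~\cite{ShchT03,Stoj13a}. The distribution of the related condition number for normalized rows is studied in~\cite{BurgCL10,CheuCH05}. These results describe $U(A)$, so they bound $H_0(A)$ only from above, by $O((2-\alpha)^{-1})$. We show that the true order is $(2-\alpha)^{-2/3}$. When $P=\{0\}$, the number $-1/H_0(A)$ is the margin of the negative perceptron; see~\cite{MontZZ21,Stoj13b}, and~\cite[Section 4.2]{ChenE26} for recent progress. In that regime the order of $H_0(A)$ is known, and our contribution is only the estimate of~\eqref{eq.U2}.

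In the strictly feasible case, $U(A)$ is also the global Hoffman constant $H(A)$, that is, the supremum of the constants $H(A,b)$ of the feasible systems $Ax\le b$; see~\cite{Pena23,PenaVZ21}. Applying the error bound for $Ax\le b$ at $tu$ and letting $t\to\infty$ shows that $H_0(A)\le H(A,b)$. Hence $\alpha_0$ is also the threshold below which $H(A,b)$ is the same for all feasible $b$.

\medskip

The proof has three parts. First, Section~\ref{sec.det} relates $H_0(A)$ to the multipliers and slacks of the program~\eqref{eq.U1}. In particular, one linear feasibility problem decides whether the bound is exact. (See Proposition~\ref{prop.exact}.)

Second, Section~\ref{sec.law} shows that $A$ can still be treated as Gaussian after conditioning on those multipliers and slacks. (See Proposition~\ref{prop.law}.) Their limiting distributions are known in the physics literature~\cite{KeplA88,Oppe88}.

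Third, Section~\ref{sec.gap} estimates the cost of setting small multipliers to zero. We use Gordon's inequality, which Stojnic~\cite{Stoj13a} brought to the study of the perceptron. The reason for the cubes is that a fraction $\epsilon$ of the multipliers have relative size $\epsilon$, and each of these costs $\epsilon^2$ to remove. Aldous and Percus~\cite{AldoP03} found a similar exponent for near-optimal solutions of random combinatorial problems.

\medskip

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $a_1,\dots,a_m$ are the rows of $A$, and $\Delta:=\{y\in\R^m_+:\1\transp y=1\}$. We write $x^\pm:=\max\{\pm x,0\}$ componentwise. Subscripts select rows or entries, and subvectors are padded with zeros when needed. The letters $c,C$ denote positive constants, absolute unless stated otherwise, that may change from line to line.

\section{Deterministic bounds on $H_0(A)$}\label{sec.det}

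\subsection{A test for exactness}

We start from a dual formula of a kind familiar from~\cite{AzeC02,PenaVZ21}. Call $y'\in\Delta$ {\em admissible} if there is $u$ with $Au\le\1$ and $(y')\transp Au=1$. The last equation says that $(Au)_i=1$ whenever $y'_i>0$.

\begin{proposition}\label{prop.dual}
Suppose $A\ne0$. Then $1/H_0(A)=\min\{\|A\transp y'\|:y'\text{ is admissible}\}$.
\end{proposition}
\begin{proof}
If $y'$ is admissible via $u$ and $x\in P$, then $1\le (y')\transp A(u-x)\le\|A\transp y'\|\,\|u-x\|$. Hence $1\le\|A\transp y'\|H_0(A)$.

The set $\{u:Au\le\1\}$ is the sum of a polytope and $P$, so it contains a point $u$ with $\dist(u,P)=H_0(A)$. Let $v$ be the unit vector pointing to $u$ from its projection on $P$. Then $v\transp u=H_0(A)$, and $v\transp u'\le\dist(u',P)\le H_0(A)$ whenever $Au'\le\1$. Linear programming duality gives $y''\ge0$ with $A\transp y''=v$ and $\1\transp y''=H_0(A)$. The vector $y':=y''/H_0(A)$ is admissible via $u$, and $\|A\transp y'\|=1/H_0(A)$.
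\end{proof}

If $A$ has rank $n$, then $\{u:Au\le\1\}$ has a vertex, and the uniform distribution on $n$ constraints active there is admissible. Thus
\begin{equation}\label{eq.trivial}
H_0(A)\ge\sqrt n/\|A\|.
\end{equation}

For the rest of this section suppose $A$ is strictly feasible. Write the point of least norm in the convex hull of the rows as
\[
A\transp y=-\kappa e,\qquad y\in\Delta,\quad \kappa>0,\quad\|e\|=1.
\]
The optimality conditions say that $s:=-Ae-\kappa\1$ satisfies $s\ge0$ and $y\transp s=0$. Hence $-e/\kappa$ solves~\eqref{eq.U1} and $U(A)=1/\kappa$. Let $S:=\{i:y_i>0\}$ and $k:=|S|$. Let $G:e^\perp\to y^\perp$ be the restriction of $A$ to $e^\perp$. For $t\in\R$, $w\in e^\perp$, and $y'\in\Delta$ we have
\begin{align}
A(te+w)&=Gw-t(\kappa\1+s),\label{eq.A}\\
\|A\transp y'\|^2&=(\kappa+s\transp y')^2+\|G\transp y'\|^2.\label{eq.At}
\end{align}

\begin{proposition}\label{prop.exact}
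Suppose $A$ is strictly feasible. Then $H_0(A)=U(A)$ if and only if the system $Au\le\1$, $A_Su=\1$ has a solution. If $s_{S^c}>0$, this holds if and only if
\begin{equation}\label{eq.face}
A_Sp=0,\quad A_{S^c}p<0\quad\text{for some }p\in\R^n.
\end{equation}
\end{proposition}
\begin{proof}
The point of least norm in the convex hull is unique. So by Proposition~\ref{prop.dual}, $H_0(A)=1/\kappa$ if and only if $A\transp y'=A\transp y$ for some admissible $y'$. Admissibility depends only on $A\transp y'$, so this holds if and only if $y$ is admissible. That is the first claim. In terms of $p:=u+e/\kappa$ the system reads $A_Sp=0$, $Ap\le-s/\kappa$, and the second claim follows by scaling $p$.
\end{proof}

In particular, the bound is exact whenever the rows of $A$ are linearly independent.

\subsection{Bounds via cross sections}

For $\tau>0$ let
\[
K_\tau:=\{w\in e^\perp:Gw\le\tau\1+s\},\qquad R(\tau):=\sup_{w\in K_\tau}\|w\|.
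\]
By~\eqref{eq.A}, $e+K_\kappa$ is a cross section of $P$.

\begin{proposition}\label{prop.section}
Suppose $A$ is strictly feasible, $s\ne0$, and $R(\kappa)<\infty$. Then for all $\tau>0$
\[
\frac{R(\tau)-R(\kappa)}{(1+R(\kappa))\,\tau}\le H_0(A)\le\left(1+\frac{\|G\|}{\|s\|}\right)\frac{R(\kappa)}{\kappa}+\frac{\sqrt m}{\|s\|}.
\]
\end{proposition}
\begin{proof}
Suppose $te+w\in P$. Multiplying~\eqref{eq.A} by $y\transp$ gives $t\ge0$. If $t>0$ then $w/t\in K_\kappa$, and if $t=0$ then $w=0$ because $K_\kappa$ is bounded. So the $(1+R(\kappa))$-Lipschitz function $te+w\mapsto\|w\|-tR(\kappa)$ is nonpositive on $P$. For $w\in K_\tau$ we have $A(e+w)\le\tau\1$, and therefore
\[
\|w\|-R(\kappa)\le(1+R(\kappa))\dist(e+w,P)\le(1+R(\kappa))\,\tau H_0(A).
\]
This proves the first inequality.

For the second, suppose $u=te+w$ satisfies $Au\le\1$. If $t\ge0$, then~\eqref{eq.A} shows that $w':=\kappa w/(1+t\kappa)$ lies in $K_\kappa$. Thus $t(e+w')\in P$, and $\|u-t(e+w')\|=\|w'\|/\kappa\le R(\kappa)/\kappa$. If $t<0$, then $0\le|t|s\le\1-Gw$. This gives both $\kappa w\in K_\kappa$ and $|t|\,\|s\|\le\sqrt m+\|G\|\,\|w\|$. The claim now follows from $\dist(u,P)\le|t|+\|w\|$.
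\end{proof}

\section{Multipliers and slacks for Gaussian $A$}\label{sec.law}

A linear map between Euclidean spaces is {\em standard Gaussian} if its matrix in orthonormal bases has independent standard normal entries. From now on $A$ is standard Gaussian and $\F$ is the event that it is strictly feasible. We write $g$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $h$ for a standard normal vector. Put
\[
\mu(x):=\E(g+x)^+=x\Phi(x)+\varphi(x),\qquad \psi(x):=\E\big((g+x)^+\big)^2=\Phi(x)+x\mu(x).
\]
Note that $\psi(0)=1/2$ and $\psi'=2\mu>0$. We always take $n$ sufficiently large. A statement holds {\em with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a>0$.

We use three classical facts about a standard Gaussian $\Gamma\in\R^{p\times q}$. Let $\xi>0$.
\begin{itemize}
\item[(i)] With probability at least $1-2\exp(-\xi^2/2)$, every unit vector $x$ satisfies $\sqrt p-\sqrt q-\xi\le\|\Gamma x\|\le\sqrt p+\sqrt q+\xi$; see~\cite[Theorem II.13]{DaviS01}.
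\item[(ii)] The system $\Gamma x<0$ is solvable with probability $\Pr(\Bin(p-1,1/2)\le q-1)$; see~\cite{Wend62}.
\item[(iii)] Let $\X\subseteq\R^q$ be a nonempty compact set of unit vectors and $b\in\R^q$. With probability at least $1-\exp(-\xi^2/2)$,
\begin{equation}\label{eq.gordon}
\min_{x\in\X}\big(\|\Gamma x\|+b\transp x\big)\ge\sqrt{p-1}-\E\max_{x\in\X}(h-b)\transp x-\xi.
\end{equation}
Here Gordon's inequality~\cite[Lemma 3.1]{Gord88} bounds the mean of the left-hand side, and Gaussian concentration applies because that side is $1$-Lipschitz in $\Gamma$.
\end{itemize}

\subsection{The joint distribution}

It is convenient to merge $y$ and $s$ into a single vector. Let $\chi$ be a chi variable with $n+1$ degrees of freedom, independent of $A$. On $\F$ define
\[
\eta:=\chi y/\|y\|,\qquad z:=\eta-s-\kappa\1,\qquad \Lambda:=\1\transp\eta.
\]
Then $\eta=(z+\kappa\1)^+$, $s=(z+\kappa\1)^-$, and $y=\eta/\Lambda$. So the pair $(\kappa,z)$ determines $y,s,S,k$, and $\Lambda$. Let $\pi_\lambda(d):=\exp(-\lambda)\lambda^d/d!$ for integers $d\ge0$, and $\pi_\lambda(d):=0$ for $d<0$. The chi and multivariate $t$ laws in the next proof also arise for the sample minimum variance portfolio~\cite{OkhrS06}.

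\begin{proposition}\label{prop.law}
On $\F$, almost surely $y$ is unique, $k\le n$, and $s_{S^c}>0$. The pair $(\kappa,z)$ has the following density on $(0,\infty)\times\R^m$, of total mass $\Pr(\F)$:
\begin{equation}\label{eq.density}
2\Lambda\,\pi_{\kappa\Lambda}(n-k)\prod_{i=1}^m\varphi(z_i).
\end{equation}
Given $(\kappa,z,e)$, the block $G_{S^c}$ is standard Gaussian and independent of $G_S$. Moreover, the conditional law of $G$ has a density of $L^2$ norm at most $n$ with respect to the law of a standard Gaussian map $e^\perp\to\eta^\perp$.
\end{proposition}
\begin{proof}
For a fixed set $S$ of size $1\le k\le n$, let $-\kappa e=A_S\transp y_S$ be the point of least norm in the {\em affine} hull of $\{a_i:i\in S\}$, where $\1\transp y_S=1$. Define $s,G,\eta,z,\Lambda$ from it by the formulas above. Almost surely $s_i\ne0$ for all $i\notin S$, since $a_i$ is independent of $A_S$. By Carath\'eodory's theorem in a supporting hyperplane, $\F$ is, up to a null set, the disjoint union over $S$ of the events $\{y_S>0,\ s_{S^c}>0\}$. This proves the first assertion. It remains to find the law for fixed $S$ and to restrict it to that event.

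Let the columns of $O\in\R^{k\times(k-1)}$ be an orthonormal basis of $\1^\perp$. Then $b:=A_S\transp\1/\sqrt k$ and $Z:=O\transp A_S$ are independent and standard Gaussian, and
\[
y_S=\frac{\1}{k}+\frac{O\beta}{\sqrt k},\qquad \beta:=-(ZZ\transp)^{-1}Zb,\qquad -\sqrt k\,\kappa e=b+Z\transp\beta.
\]
The last vector is the projection of $b$ on $\ker Z$. Put $d:=n-k$. Given $Z$, the variables $\kappa,e,\beta$ are independent: $\sqrt k\,\kappa$ is chi with $d+1$ degrees of freedom, $e$ is a uniform unit vector in $\ker Z$, and $\beta\sim N(0,(ZZ\transp)^{-1})$.

Given $(\kappa,e)$, the law of $Z$ is invariant under the orthogonal group of $e^\perp$, and $ZZ\transp$ is Wishart with $n$ degrees of freedom. For a standard Gaussian map on $e^\perp$ the same holds with $n-1$ degrees of freedom. The ratio of the two Wishart densities is proportional to $\det(ZZ\transp)^{1/2}$. Hence the conditional density of $(\beta,Z)$ is proportional to
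\[
\det(ZZ\transp)\exp\big(-\tfrac12\|Z\|_F^2-\tfrac12\|Z\transp\beta\|^2\big).
\]
Now $G_S=QZ$, where $Q:=O-\1\beta\transp/\sqrt k$ maps $\R^{k-1}$ onto $y_S^\perp$ and $Q\transp Q=I+\beta\beta\transp$. The substitution $Z\mapsto G_S$ has Jacobian $(1+\|\beta\|^2)^{(n-1)/2}$ and turns the density into
\[
(1+\|\beta\|^2)^{-(n+1)/2}\cdot D\exp\big(-\tfrac12\|G_S\|_F^2\big),
\]
where $D$ is the determinant of $G_SG_S\transp$ on $y_S^\perp$. Under the standard Gaussian law, $D$ is a product of independent chi-square variables with $n-1,\dots,n-k+1$ degrees of freedom. Therefore
\[
\frac{\E D^2}{(\E D)^2}=\frac{n(n+1)}{(d+1)(d+2)}\le n^2 .
\]
Given $A_S$, the numbers $z_i=a_i\transp e$ for $i\notin S$ and the block $G_{S^c}$ are independent and standard Gaussian. This proves the claims about $G$.

The density of $\beta$ is that of $h/\chi'$, where $h\in\R^{k-1}$ and $\chi'$ is an independent chi variable with $d+2$ degrees of freedom. The norm of $\chi'\1/\sqrt k+Oh$ is chi with $n+1$ degrees of freedom and is independent of its direction, so this vector has the law of $\eta_S$. Multiplying the densities of $\kappa$, $\chi'=\Lambda/\sqrt k$, and $h$, and using the duplication formula for the gamma function, we find that $(\kappa,\eta_S)$ has density
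\[
2(2\pi)^{-k/2}\,\frac{\kappa^d\Lambda^{d+1}}{d!}\exp\big(-\tfrac12\|\eta_S\|^2-\tfrac12k\kappa^2\big).
\]
Since $\|\eta_S\|^2+k\kappa^2=\|z_S\|^2+2\kappa\Lambda$, this yields~\eqref{eq.density}.
\end{proof}

\subsection{Regular pairs and the threshold $\alpha_0$}

Suppose $n<m\le3n$ and put $\ell:=\sqrt n\log n$. Call $(\kappa,z)$ {\em regular} if $0<\kappa\le2$, $k\le n$, $\|z\|\le2\sqrt m$, and
\begin{equation}\label{eq.regular}
\sup_x\big|\#\{i:z_i\le x\}-m\Phi(x)\big|\le\ell,\qquad|\Lambda-m\mu(\kappa)|\le\ell,\qquad|n-k-\kappa\Lambda|\le\ell.
\end{equation}

\begin{proposition}\label{prop.regular}
Suppose $n<m\le3n$. Then w.o.p.\ either $\F$ fails or $(\kappa,z)$ is regular.
\end{proposition}
\begin{proof}
On $\F$ we have $\kappa\le\|A\transp\1\|/m$, which is at most $2$ w.o.p. Fix $\kappa\le2$ and let $z$ be standard normal. Then the bound on $\|z\|$ and the first two bounds in~\eqref{eq.regular} hold w.o.p., uniformly in $\kappa$, by Gaussian concentration and the Dvoretzky--Kiefer--Wolfowitz inequality. Since $\pi_{\kappa\Lambda}\le1$ and $\E\Lambda^2\le Cn^2$, the Cauchy--Schwarz inequality carries them over to the density~\eqref{eq.density}. If they hold and the last bound fails, then $\kappa\Lambda\le Cn$, and the Poisson tail bound gives $2\Lambda\pi_{\kappa\Lambda}(n-k)\le Cn\exp(-c\log^2n)$.
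\end{proof}

Every regular pair satisfies
\begin{equation}\label{eq.basic}
|k-m\Phi(\kappa)|\le\ell,\quad|n-m\psi(\kappa)|\le4\ell,\quad n/3\le\Lambda\le Cn,\quad c\sqrt n\le\|s\|\le C\sqrt n.
\end{equation}
The second relation is Gardner's formula. We also need to count small multipliers and slacks. The function $\omega(x):=\E(g^2-x^2)^+$ is decreasing and integrable on $[0,\infty)$, where it satisfies $\psi(-x)\le\omega(x)\le1$. By~\eqref{eq.regular}, the number of $z_i$ in any interval is within $2\ell$ of its Gaussian expectation. Hence there are absolute constants $c_1\le1/6$ and $C_1\ge1$ such that, for $1\le\lambda\le n^{1/3}$,
\begin{gather}
\sum_{i\in S}\omega(\lambda\eta_i)+\sum_{i\notin S}\omega(\lambda s_i)\le\frac{C_1n}{\lambda},\label{eq.few}\\
\#\{i\in S:\eta_i\le1/\lambda\}\ge\frac{c_1n}{\lambda},\qquad\sum_{i\notin S}\psi(-\lambda s_i)\ge\frac{c_1n}{\lambda}.\label{eq.many}
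\end{gather}
For~\eqref{eq.few}, integrate over the level sets of $\omega$. For the last sum, keep only the terms with $s_i\le1/\lambda$. In each case the error $2\ell$ is $o(n/\lambda)$.

For $1\le\alpha\le2$ define $\kappa_\alpha\ge0$ and $\epsilon_\alpha$ by
\[
\psi(\kappa_\alpha)=1/\alpha,\qquad\epsilon_\alpha:=\alpha\big(1+\Phi(\kappa_\alpha)-2\psi(\kappa_\alpha)\big).
\]
If $m/n\to\alpha$, then~\eqref{eq.basic} gives, uniformly over regular pairs,
\begin{equation}\label{eq.limits}
\kappa=\kappa_\alpha+o(1),\qquad m+k-2n=(\epsilon_\alpha+o(1))\,n.
\end{equation}
The function $1+\Phi-2\psi$ equals $1/2$ at zero and has derivative $-3\varphi(x)-4x\Phi(x)$. So it has a unique positive root $x_0\approx0.322$, and we define
\begin{equation}\label{eq.alpha0}
\alpha_0:=\frac{2}{1+\Phi(x_0)}\approx1.23,\qquad\text{where}\quad(1+2x_0^2)\Phi(x_0)+2x_0\varphi(x_0)=1.
\end{equation}
Then $\kappa_{\alpha_0}=x_0$. By the mean value theorem, the ratios $\epsilon_\alpha/(\alpha-\alpha_0)$ and $\kappa_\alpha/(2-\alpha)$ lie between positive absolute constants.

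\section{The gap between $U(A)$ and $H_0(A)$}\label{sec.gap}

We estimate the gap in four steps. Step 1 builds the vectors that witness our lower bounds on $H_0(A)$. Steps 2, 3, and 4 treat $\alpha$ between $\alpha_0$ and $2$, near $2$, and above $2$, respectively.

In Steps 1 to 3 we assume $n<m\le3n$. We fix $e$ and a regular pair $(\kappa,z)$, take $G:e^\perp\to\eta^\perp$ standard Gaussian, and define $A$ by~\eqref{eq.A}. This is no loss of generality. Our estimates are uniform over regular pairs, and by Proposition~\ref{prop.law} an event of probability $\rho$ in this model has true conditional probability at most $n\sqrt\rho$. So by Proposition~\ref{prop.regular}, what holds w.o.p.\ in this model holds w.o.p.\ on $\F$.

In this model $\|G\|\le3\sqrt n$ w.o.p. The range $V$ of $G$ is a uniformly distributed subspace of $\eta^\perp$ of dimension $n-1$. For statements about $V$ alone we may therefore write
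\begin{equation}\label{eq.V}
V=\eta^\perp\cap\ker\Gamma,\qquad\Gamma\in\R^{(m-n)\times m}\text{ standard Gaussian.}
\end{equation}

\subsection*{Step 1: releasing the smallest multipliers}

Let $j$ be an integer with $n^{2/3}\le j\le c_1n$. Let $T\subseteq S$ index the $j$ smallest entries of $\eta_S$, and put $J:=S\setminus T$ and $\Lambda_J:=\1\transp\eta_J$. From~\eqref{eq.many} with $\lambda=c_1n/j$, and from $j\le k/2$, we get
\begin{equation}\label{eq.T}
\|\eta_T\|^2\le Cj^3/n^2,\qquad\Lambda_J\ge\Lambda/2\ge n/6.
\end{equation}

\begin{proposition}\label{prop.release}
There are a random subspace $E\subseteq e^\perp$ of dimension $n-k+j$ and a random linear map $M:e^\perp\to\R^T$ with the following properties. Given $E$, the restrictions of $M$ and $G_{S^c}$ to $E$ are independent and standard Gaussian. For each $w\in E$ with $Mw\le0$ there is $\theta$ such that
\[
G_Jw=\theta\1,\qquad G_Tw\le\theta\1,\qquad0\le\theta\le\|\eta_T\|\,\|Mw\|/\Lambda_J.
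\]
\end{proposition}
\begin{proof}
Consider the orthonormal vectors $a:=\eta_T/\|\eta_T\|$ and $b:=\1_J/\sqrt{|J|}$ in $\R^S$. Let $\beta\in(0,\pi/2)$ satisfy $\tan\beta=\|\eta_T\|\sqrt{|J|}/\Lambda_J$. Define $W:\R^T\to\R^S$ by
\[
Wx:=x-(a\transp x)\big((1-\cos\beta)a+(\sin\beta)b\big).
\]
This map fixes the vectors orthogonal to $a$ and sends $a$ to $(\cos\beta)a-(\sin\beta)b$. It is therefore an isometry into $\eta_S^\perp$. Let $M:=W\transp G_S$ and $E:=\ker\big((I-WW\transp)G_S\big)$. The maps $M$, $(I-WW\transp)G_S$, and $G_{S^c}$ are independent and standard Gaussian. The second takes values in a space of dimension $k-1-j$, so $\dim E=n-k+j$ almost surely.

Let $w\in E$ and $x:=Mw\le0$. Then $G_Sw=Wx$. Each entry of $Wx$ in $J$ equals $\theta:=|a\transp x|\sin\beta/\sqrt{|J|}$, which obeys the stated bound because $\sin\beta\le\tan\beta$. For $i\in T$,
\[
(Wx)_i\le|a\transp x|(1-\cos\beta)\frac{\eta_i}{\|\eta_T\|}=\theta\tan(\beta/2)\frac{\eta_i\sqrt{|J|}}{\|\eta_T\|}\le\theta\,\frac{\eta_i|J|}{\Lambda_J}\le\theta,
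\]
since $\eta_i$ is at most the average entry of $\eta_J$.
\end{proof}

\subsection*{Step 2: the cubic gap above $\alpha_0$}

\begin{proposition}\label{prop.cubic}
For each $\delta>0$ there are $c,C>0$, depending only on $\delta$, such that if $m/n\to\alpha\in(\alpha_0,2-\delta]$ then w.o.p.
\[
c\,\epsilon_\alpha^3\le H_0(A)^{-2}-U(A)^{-2}\le C\epsilon_\alpha^3.
\]
\end{proposition}
\begin{proof}
Write $\epsilon:=\epsilon_\alpha\in(0,2]$ and $\zeta:=H_0(A)^{-2}-\kappa^2$. Constants in this proof may depend on $\delta$. By (ii), $\F$ holds w.o.p. By~\eqref{eq.regular}, \eqref{eq.basic}, and~\eqref{eq.limits}, we have $\kappa\ge c$ and $n-k\ge cn$.

\smallskip
{\em Upper bound.} If $\epsilon>c_1/3$, it suffices to note that $\zeta\le9$ w.o.p.\ by~\eqref{eq.trivial} and (i). Otherwise apply Proposition~\ref{prop.release} with $j:=\lceil2\epsilon n\rceil$. The system $Mw<0$, $G_{S^c}w<0$ on $E$ has $m-k+j$ inequalities, and by~\eqref{eq.limits}
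\[
2\dim E-(m-k+j)=j-(m+k-2n)\ge\epsilon n/2.
\]
By (ii) it has a solution $w$ w.o.p. With the corresponding $\theta$, the vector $p:=w+(\theta/\kappa)e$ satisfies $A_Jp=0$, $A_Tp\le0$, and $A_{S^c}p<0$. For large $t$, the point $u:=tp-e/\kappa$ then satisfies $Au=tAp+\1+s/\kappa\le\1$, with equality on $J$. So $\eta_J/\Lambda_J$ is admissible. Since $G\transp\eta_J=-G\transp\eta_T$, Proposition~\ref{prop.dual}, \eqref{eq.At}, and~\eqref{eq.T} give
\[
\zeta\le\|G\|^2\|\eta_T\|^2/\Lambda_J^2\le C(j/n)^3\le C\epsilon^3.
\]

\smallskip
{\em Lower bound.} We first show that every nonzero point of $P$ leaves a substantial set of multipliers inactive. Let $\gamma:=c'\epsilon^3\le1$ with $c'>0$ small. We claim that w.o.p.
\begin{equation}\label{eq.claim1}
\sum_{i:(Ap)_i<0}\eta_i^2>\gamma n\qquad\text{for all }p\in P\text{ with }Ap\ne0.
\end{equation}
Let $\X$ be the set of unit vectors $q\le0$ in $\R^m$ with $\sum_{i:q_i<0}\eta_i^2\le\gamma n$. It is nonempty and compact. For $q\in\X$, $I:=\{i\in S:q_i<0\}$, and $\lambda:=\gamma^{-1/3}$ we have
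\[
h\transp q\le\big(\|h_{S^c}^-\|^2+\|h_I\|^2\big)^{1/2},\qquad\|h_I\|^2\le\lambda^2\gamma n+\sum_{i\in S}(h_i^2-\lambda^2\eta_i^2)^+.
\]
By~\eqref{eq.limits}, $(m-k)/2\le m-n-\epsilon n/3$. So for small $c'$, Jensen's inequality and~\eqref{eq.few} give
\[
\E\max_{q\in\X}h\transp q\le\Big(\frac{m-k}2+C\gamma^{1/3}n\Big)^{1/2}\le\Big(m-n-\frac{\epsilon n}4\Big)^{1/2}.
\]
By~\eqref{eq.gordon}, w.o.p.\ the matrix in~\eqref{eq.V} satisfies $\|\Gamma q\|\ge c\epsilon\sqrt n$ on $\X$. Also $\|\Gamma\|\le4\sqrt n$ w.o.p. Hence
\begin{equation}\label{eq.far}
\dist(q,V)\ge c\epsilon\qquad\text{for all }q\in\X,
\end{equation}
where $c$ does not depend on $c'$. Suppose $p=te+w$ violates~\eqref{eq.claim1}, and scale it so that $q:=Ap\in\X$. By~\eqref{eq.A}, $|t|\kappa\Lambda=|\eta\transp q|\le\sqrt{\gamma n}$. Thus $\dist(q,V)\le|t|\,\|\kappa\1+s\|\le C\sqrt\gamma$. For small $c'$ this contradicts~\eqref{eq.far}, which proves~\eqref{eq.claim1}.

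Next we show that the multipliers cannot be changed cheaply. We claim that for a large constant $L$, w.o.p.
\begin{equation}\label{eq.claim2}
\|G\transp d\|+Ls\transp d\ge c\sqrt n\,\|d\|\qquad\text{for all }d\in\eta^\perp\text{ with }d_{S^c}\ge0.
\end{equation}
Indeed, such a $d$ of unit norm satisfies $(h-Ls)\transp d\le(\|h_S\|^2+\|(h-Ls)_{S^c}^+\|^2)^{1/2}$. By~\eqref{eq.few}, the right-hand side has mean at most $(k+C_1n/L)^{1/2}$. Since $n-k\ge cn$, this is at most $(1-c)\sqrt n$ for large $L$. Now~\eqref{eq.gordon}, applied to $G\transp$, gives~\eqref{eq.claim2}.

To finish, we may assume $\zeta\le1$. Let $y'$ attain the minimum in Proposition~\ref{prop.dual}, and let it be admissible via $u$. Write $y'=\nu y+d$ with $d\in\eta^\perp$. Then $d_{S^c}\ge0$, $s\transp d=s\transp y'$, and $G\transp d=G\transp y'$. By~\eqref{eq.At}, $\zeta\ge2\kappa s\transp d+\|G\transp d\|^2$, so~\eqref{eq.claim2} implies
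\[
\sqrt n\,\|d\|\le C\sqrt\zeta.
\]
If $\nu<1/2$, then $\sqrt m\,\|d\|\ge\1\transp d=1-\nu>1/2$ and hence $\zeta\ge c$. Suppose $\nu\ge1/2$. The vector $p:=u+e/\kappa$ has $Ap=Au-\1-s/\kappa$, which is nonpositive and nonzero. If $i\in S$ and $(Ap)_i<0$, then $(Au)_i<1$, so $y_i'=0$ and $d_i=-\nu\eta_i/\Lambda$. Thus~\eqref{eq.claim1} gives $\|d\|^2\ge\gamma n/(4\Lambda^2)$, and hence $\zeta\ge c\gamma$. In both cases $\zeta\ge c\epsilon^3$.
\end{proof}

\subsection*{Step 3: small margins}

\begin{proposition}\label{prop.twothirds}
There are absolute constants $c_2,c,C>0$ such that, for $n<m\le3n$, the following holds w.o.p. If $A$ is strictly feasible and $n^{-2/3}\le\kappa\le c_2$, then
\[
c\,U(A)^{2/3}\le H_0(A)\le C\,U(A)^{2/3}.
\]
\end{proposition}
\begin{proof}
{\em Upper bound.} Let $r:=L\kappa^{1/3}$ for a large constant $L$, and take $c_2$ small enough that $r\le1$. Put
\[
D:=\{v\in\eta^\perp:v\le(\kappa\1+s)/r\},\qquad\theta:=\kappa/r\le1,\qquad\lambda:=2C_1/(c_1r).
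\]
Since $r\ge n^{-2/9}$, both $\lambda$ and $1/r$ lie in $[1,n^{1/3}]$. For $v\in D$ write $v':=v-\theta\1\le s/r$ and $h':=h-\theta\1$. As $\eta\transp v=0$,
\[
2h\transp v-\|v\|^2=\|h\|^2+2\lambda\theta\Lambda+\sum_{i=1}^m\big(2\lambda\eta_iv_i'-(h_i'-v_i')^2\big).
\]
The $i$-th summand is at most $-(h_i')^2+((h_i'+\lambda\eta_i)^-)^2$ if $i\in S$, and at most $-((h_i'-s_i/r)^+)^2$ if $i\notin S$. The function $\psi$ is $3$-Lipschitz on $(-\infty,1]$, so~\eqref{eq.few} and~\eqref{eq.many} give
\begin{align*}
\E\max_{v\in D}\big(2h\transp v-\|v\|^2\big)
&\le m-k+2\lambda\theta\Lambda+\sum_{i\in S}\psi(\theta-\lambda\eta_i)-\sum_{i\notin S}\psi(-\theta-s_i/r)\\
&\le m-k+Cn\kappa/r^2+C_1n/\lambda-c_1nr\\
&\le m-n-c_1nr/4.
\end{align*}
The last line holds for large $L$ because $n-k\le Cn\kappa+\ell$, $\kappa\le\kappa/r^2=r/L^3$, and $\ell=o(nr)$.

Let $\X$ be the set of unit vectors $x$ with $\sqrt{m-n}\,x\in D$. If $\X$ is nonempty, the last display shows that $\E\max_{x\in\X}h\transp x\le\sqrt{m-n}-cr\sqrt n$. Since $r\sqrt n\ge n^{5/18}$, \eqref{eq.gordon} and~\eqref{eq.V} imply that $V\cap\X=\emptyset$ w.o.p. The set $V\cap D$ is convex and contains $0$, so all its points have norm at most $\sqrt{m-n}$. For small $c_2$, \eqref{eq.basic} gives $m\ge3n/2$, and then (i) gives $\|Gw\|\ge c\sqrt n\,\|w\|$ for all $w$ w.o.p. As $Gw/r\in V\cap D$ for $w\in K_\kappa$, we obtain
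\begin{equation}\label{eq.Rup}
R(\kappa)\le C_2\kappa^{1/3}
\end{equation}
for an absolute constant $C_2$. Proposition~\ref{prop.section} and~\eqref{eq.basic} now yield $H_0(A)\le C\kappa^{-2/3}$.

\smallskip
{\em Lower bound.} Let $j:=\lceil L'n\kappa^{1/3}\rceil$ for a large constant $L'$, and take $c_2$ small enough that $j\le c_1n$. Apply Proposition~\ref{prop.release}, and choose a $j$-dimensional subspace $E'\subseteq E$ depending only on $E$. Let $\Gamma'$ be the restriction of $(M,G_{S^c})$ to $E'$. Put
\[
\rho:=j/(10C_1n),\qquad b:=(-\1_T/10,\ s_{S^c}/\rho).
\]
Since $\psi(1/10)<0.6$ and $1\le1/\rho\le n^{1/3}$, \eqref{eq.few} gives $\E\|(h-b)^+\|^2\le0.7j$. Apply~\eqref{eq.gordon} to $(\Gamma')\transp$, which has $j$ rows, and to the nonnegative unit vectors. It follows that w.o.p.\ $\|(\Gamma')\transp x\|+b\transp x\ge0$ for all $x\ge0$. By separation, there is $w\in E'$ with $\|w\|\le1$ and $\Gamma'w\le b$.

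By (i), w.o.p.\ $M$ has norm at most $3\sqrt j$ on $E'$. Thus $\sqrt j/10\le\|Mw\|\le3\sqrt j\,\|w\|$, and so $\|w\|\ge1/30$. Proposition~\ref{prop.release} and~\eqref{eq.T} give $G_Sw\le C(j/n)^2\1$, while $G_{S^c}w\le s_{S^c}/\rho$. Therefore $\rho w\in K_\tau$ with $\tau:=C(j/n)^3$, and $R(\tau)\ge\rho/30$. Choose $L'\ge600C_1C_2$. Then $R(\tau)\ge2C_2\kappa^{1/3}$ and $\tau\le C\kappa$. Proposition~\ref{prop.section} and~\eqref{eq.Rup} yield $H_0(A)\ge c\kappa^{-2/3}$.
\end{proof}

\subsection*{Step 4: systems with $P=\{0\}$}

\begin{proposition}\label{prop.infeasible}
Suppose $m/n\to\alpha\in(2,\infty)$. There are $c,C>0$, depending only on $\alpha$, such that w.o.p.\ $P=\{0\}$, $c\le H_0(A)\le C$, and $c\sqrt n\le U(A)\le C\sqrt n$.
\end{proposition}
\begin{proof}
By (i), w.o.p.\ all singular values of $A$ lie in $[c\sqrt n,C\sqrt n]$. The range of $A$ is distributed as the kernel of a standard Gaussian matrix with $m-n$ rows. Apply~\eqref{eq.gordon} to the nonpositive unit vectors, for which the expected maximum is at most $\sqrt{m/2}\le\sqrt{m-n}-c\sqrt n$. As in~\eqref{eq.far}, w.o.p.\ $\dist(q,A\R^n)\ge c\|q\|$ for all $q\le0$. Taking $q=Au-\1$ shows that
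\begin{equation}\label{eq.slack}
Au\le\1\quad\Longrightarrow\quad\|\1-Au\|\le C\sqrt m.
\end{equation}
Hence $Au\le\1$ implies $\|u\|\le C$. Thus $P=\{0\}$ and $H_0(A)\le C$. The bound $H_0(A)\ge c$ follows from~\eqref{eq.trivial}.

At most $n-1$ entries of $\bar y$ exceed $1/n$. A unit vector $x$ orthogonal to the corresponding rows has $\|\bar YAx\|\le\|A\|/n$. So $U(A)\ge c\sqrt n$.

The optimality conditions for $\bar y$ read $1/(m\bar y_i)=1-(Au)_i$ for some $u$ and all $i$. By~\eqref{eq.slack}, for each $\beta>0$ at most $\beta m$ indices have $\bar y_i<\sqrt\beta/(Cm)$. Fix a small $\beta$. By (i) and a union bound, w.o.p.\ every matrix obtained from $A$ by deleting $\lfloor\beta m\rfloor$ rows has smallest singular value at least $c\sqrt n$. Therefore $\sigma_{\min}(\bar YA)\ge c/\sqrt n$, and $U(A)\le C\sqrt n$.
\end{proof}

The lower bound on $U(A)$ does not use the optimality of $\bar y$. So no other choice of weights in~\eqref{eq.U2} removes the factor $\sqrt n$.

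\subsection*{Combining the steps: the accuracy of the bound}

\begin{theorem}\label{thm.main}
Let $A\in\R^{m\times n}$ be standard Gaussian, let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$, and let $\alpha_0$ be as in~\eqref{eq.alpha0}. The following hold with overwhelming probability.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_0$, then $H_0(A)=U(A)$.
\item[(b)] If $\alpha_0<\alpha<2$, then for absolute constants $c,C>0$
\[
c\,\frac{(\alpha-\alpha_0)^3}{(2-\alpha)^{1/3}}\le\frac{U(A)}{H_0(A)}-1\le C\,\frac{(\alpha-\alpha_0)^3}{(2-\alpha)^{1/3}}.
\]
\item[(c)] If $\alpha>2$, then $c_\alpha\sqrt n\le U(A)/H_0(A)\le C_\alpha\sqrt n$ for constants $c_\alpha,C_\alpha>0$ depending only on $\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) If $m\le n$, the rows are almost surely linearly independent and Proposition~\ref{prop.exact} applies. So assume $m>n$. By (ii), $\F$ holds w.o.p. On $\F$, the subspace $\ker A_S$ has dimension $n-k$. It lies in $e^\perp$ because $A_S\transp y_S=-\kappa e$, so it equals $\ker G_S$. By Proposition~\ref{prop.law}, given $(\kappa,z,e,G_S)$ the restriction of $A_{S^c}$ to this subspace is standard Gaussian. Hence~\eqref{eq.face} and (ii) give the identity
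\begin{equation}\label{eq.exactprob}
\Pr\big(H_0(A)=U(A)\,\big|\,\F,\kappa,z\big)=\Pr\big(\Bin(m-k-1,1/2)\le n-k-1\big).
\end{equation}
Since $\epsilon_\alpha<0$, \eqref{eq.limits} shows that $2(n-k)-(m-k)\ge|\epsilon_\alpha|n/2$ for regular pairs. The claim follows from Hoeffding's inequality and Proposition~\ref{prop.regular}.

(b) Let $\delta>0$ be a small absolute constant. If $2-\delta<\alpha<2$, then by~\eqref{eq.limits} and Proposition~\ref{prop.twothirds} the ratio $U(A)/H_0(A)$ lies between absolute multiples of $(2-\alpha)^{-1/3}$. For small $\delta$ it is also at least $2$, which gives the claim. If $\alpha\le2-\delta$, then $c\le\kappa\le2$ and
\[
\frac{U(A)}{H_0(A)}-1=\sqrt{1+\zeta/\kappa^2}-1,\qquad\zeta:=H_0(A)^{-2}-U(A)^{-2}.
\]
By Proposition~\ref{prop.cubic}, this lies between absolute multiples of $\epsilon_\alpha^3$, and hence of $(\alpha-\alpha_0)^3$.

(c) This follows from Proposition~\ref{prop.infeasible}.
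\end{proof}

The right-hand side of~\eqref{eq.exactprob} is also the probability that $k$ rows {\em fixed in advance} span a face of the cone generated by all rows~\cite{DonoT10}. Proposition~\ref{prop.law} is what allows the same formula for the set $S$, which depends on $A$.

\medskip

It remains to consider the critical case $m=2n$, where $\Pr(\F)=1/2$ by (ii).

\begin{theorem}\label{thm.critical}
Let $A\in\R^{2n\times n}$ be standard Gaussian, conditioned on being strictly feasible. As $n\to\infty$, $U(A)/\sqrt n$ converges in distribution to $4/(\sqrt\pi\,|g|)$, and with probability tending to one
\[
c\,U(A)^{2/3}\le H_0(A)\le C\,U(A)^{2/3}.
\]
In particular, $H_0(A)/n^{1/3}$ is bounded away from zero and infinity in probability.
\end{theorem}
\begin{proof}
Fix $x>0$, and put $\kappa:=x/\sqrt n$ and $\lambda:=2\varphi(0)x\sqrt n$. By~\eqref{eq.density}, the density of $\sqrt n/U(A)$ on $\F$ at $x$, before conditioning, is
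\[
f_n(x)=2n^{-1/2}\,\E\big[\Lambda\,\pi_{\kappa\Lambda}(n-k)\big],
\]
where the expectation is over a standard normal $z$. For such $z$, w.o.p.\ $\Lambda=2n\varphi(0)+O(\ell)$, and so $\kappa\Lambda=\lambda+O(\log n)$. On that event $\pi_{\kappa\Lambda}(d)=(1+o(1))\pi_\lambda(d)$ uniformly for $|d-\lambda|\le n^{1/3}$. These values of $d$ have total $\pi_\lambda$ mass $1-o(1)$. Moreover $k\sim\Bin(2n,\Phi(\kappa))$ has mean $n+\lambda+o(1)$. The local limit theorem gives, uniformly for the same $d$,
\[
\Pr(k=n-d)=(1+o(1))\sqrt{2/n}\;\varphi(4x/\sqrt\pi).
\]
Therefore $\liminf_n f_n(x)\ge(4/\sqrt\pi)\,\varphi(4x/\sqrt\pi)$. The right-hand side integrates to $1/2$ over $(0,\infty)$, and so does each $f_n$. Hence $f_n$ converges to it in $L^1$, which proves the limit law. In particular $n^{-2/3}\le1/U(A)\le c_2$ with probability tending to one, and Proposition~\ref{prop.twothirds} applies.
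\end{proof}

These estimates have a direct algorithmic consequence. Projecting a point onto its most violated inequality multiplies its squared distance to $P$ by at most $1-1/(H_0(A)^2\max_i\|a_i\|^2)$, and $\max_i\|a_i\|^2\le2n$ w.o.p. So the relaxation method halves the distance to $P$, from any starting point, in $O(n(2-\alpha)^{-4/3})$ steps when $\alpha_0<\alpha<2$. In the setting of Theorem~\ref{thm.critical} it needs $O(n^{5/3})$ steps in probability. With $U(A)$ in place of $H_0(A)$, the same argument gives only $O(n(2-\alpha)^{-2})$ and $O(n^2)$.

\end{document}
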